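# How Much Single-Particle Universality Does the Many-Body Spectral Form Factor Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $L$ non-interacting fermion modes with quasienergies drawn from the circular unitary ensemble (CUE), the many-body spectral form factor (SFF) is known exactly and has an exponential ramp. We determine how far this result extends to ensembles whose $n$-point single-particle correlation function equals that of the CUE. At integer times $1\le t\le L$, the least $n$ that fixes the SFF within a factor of two is, up to absolute constant factors, $\sqrt L+t\ln^2(eL/t)$. Above a large multiple of this order, the CUE formula holds with additive error $e^{-n}$. Below a small multiple, we construct ensembles that violate it. In particular, for any $n=o(L)$ there are ensembles with exact CUE correlations through order $n$ whose SFF is $4^{L-o(L)}$ at all times $t\le L$ of order $L$.

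---

The spectral form factor (SFF) is one of the main tools for comparing a quantum system with random matrix theory [1,2]. Such comparisons are useful because of universality: very different ensembles share the same level correlations. The SFF of a single particle depends only on the two-point correlation function, so it inherits this universality directly.

The situation is less clear for free fermions that fill a chaotic single-particle spectrum. Their many-body SFF has an exponential ramp [3,4]. Flynn, Vidmar, and Ikeda computed it exactly for the circular unitary ensemble (CUE) and proposed it as a signature of single-particle universality [5,6]. The factorized form of their answer also follows from a theorem of Rains [7], and late-time fluctuations of free-fermion SFFs have since been studied in Ref. [8]. The calculations of Refs. [3,5,6] use correlation functions of every order up to the number of modes $L$. Universality theorems, by contrast, normally concern each fixed order as $L\to\infty$.

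In this Letter, we find the order that is needed, up to constant factors, at every integer time on the CUE ramp. We assume only that the correlation functions agree exactly with the CUE through order $n$. At early times, order $\sqrt L$ is necessary and sufficient. At a finite fraction of the single-particle Heisenberg time, no order $o(L)$ suffices. Related work treats point processes with finitely many prescribed correlation functions [9] and processes that mimic the sine process against band-limited tests [10]. The closest quantitative precedents concern approximate inclusion–exclusion [11,12] and bits with limited independence [13]. To our knowledge, no such threshold was known for the SFF.

*Model.—* Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\|\theta\|=|1-e^{i\theta}|$. An *ensemble* is a permutation-invariant probability law $Q$ for quasienergies $\boldsymbol\theta\in\mathbb T^L$. The many-body unitary is $\mathcal U=\exp(-i\sum_j\theta_j\hat n_j)$, where the $\hat n_j$ are fermion number operators. Its SFF is

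$$
K_Q(L,t)=\big\langle|\mathrm{Tr}\,\mathcal U^t|^2\big\rangle_Q=\Big\langle\prod_{j=1}^Lw(\theta_j)\Big\rangle_Q,\qquad w(\theta)=2+2\cos t\theta. \tag{1}
$$

Clearly $K_Q\le4^L$. Throughout, $t$ and $n$ are integers in $[1,L]$, and

$$\Lambda=\ln(eL/t).$$

The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless they carry a subscript.

We write $P$ for the CUE and for its density, $P(\boldsymbol\theta)\propto\prod_{i<j}\|\theta_i-\theta_j\|^2$. If $L=Nt+r$ with $0\le r<t$, the result of Refs. [5,6] is

$$
K_P(L,t)=(N+1)^{t-r}(N+2)^r. \tag{2}
$$

In particular, $K_P\le(1+L/t)^t\le\min(2^L,e^{t\Lambda})$.

Let $\mathcal C_n$ be the class of ensembles in which $(\theta_1,\dots,\theta_n)$ has the same law as in the CUE. Equivalently, all correlation functions through order $n$ are those of the CUE. These classes are convex, they shrink as $n$ grows, and $\mathcal C_L=\{P\}$. For $n\ge2$, every member has exactly the CUE single-particle SFF at all integer times.

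An *$n$-body function* is a finite sum of bounded measurable functions that each depend on at most $n$ quasienergies. It has the same average in every member of $\mathcal C_n$.

*Order of universality.—* Define $n_c(L,t)$ as the least $n\ge1$ such that $\frac12\le K_Q/K_P\le2$ for every $Q\in\mathcal C_n$.

**Theorem 1.** For all $1\le t\le L$,

$$
c\,(\sqrt L+t\Lambda^2)\le n_c(L,t)\le C\,(\sqrt L+t\Lambda^2). \tag{3}
$$

This follows from two stronger statements.

**Theorem 2.** There is a constant $C$ such that every $Q\in\mathcal C_n$ satisfies the following.

(a) If $n\ge Ct\Lambda$, then $K_Q\ge K_P-e^{-n}$.

(b) If $n\ge C(\sqrt L+t\Lambda^2)$, then $|K_Q-K_P|\le e^{-n}$.

**Theorem 3.**

(a) For each $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ such that, if $n\le c_\varepsilon\max(\sqrt L,t)$, then some $Q\in\mathcal C_n$ has $K_Q\ge(4-\varepsilon)^L$.

(b) There is $c>0$ such that, if $t\le cL$ and $n\le ct\Lambda^2$, then some $Q\in\mathcal C_n$ has $\ln K_Q\ge c\sqrt{Lt}\,\Lambda^2$.

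Theorem 2(b), together with $n_c\le L$, gives the upper bound in (3). Since $K_P\le2^L$, Theorem 3(a) gives $n_c\ge c\max(\sqrt L,t)$. This is the lower bound in (3) when $L/t$ is bounded. When $L/t$ is large, Theorem 3(b) and $\ln K_P\le t\Lambda$ also give $n_c\ge ct\Lambda^2$. This proves Theorem 1.

Two consequences are worth noting. First, Theorem 2 does not come from truncating the moment expansion of Refs. [5,6]. At $t=1$ that expansion is

$$K_P=2^L\sum_k\left(-\tfrac14\right)^k\binom{L-k}{k},$$

where term $k$ comes from the $2k$-point function. Every term with $k\le L/5$ has modulus at least $2^L$. Nevertheless, the first $C\sqrt L$ correlation functions determine the answer $L+1$ with vanishing error. Positivity of the probability law supplies the missing information.

Second, Eq. (2) makes $L^{-1}\log_2K_P$ a function of $t/L$ that rises from $0$ to $1$. This scaling function is not determined at any sublinear order. Given $n=o(L)$, choose for each $t\le L$ a member of $\mathcal C_n$ whose SFF at time $t$ is at least half the supremum. Let $Q$ be the uniform mixture of these $L$ ensembles. Then $Q\in\mathcal C_n$, and Theorem 3(a) gives

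$$
L^{-1}\log_2K_Q(L,t)\longrightarrow2 \tag{4}
$$

uniformly for $\varepsilon L\le t\le L$, for every fixed $\varepsilon>0$. If $n=o(\sqrt L)$, the convergence is uniform over all $1\le t\le L$.

*Calculation overview.—* Rare spectra can dominate (1). To prove Theorem 2, we exclude them using the fact that level counts are integers. A polynomial that vanishes at every likely value of a count has a very small CUE average, and so transfers spectral rigidity to all of $\mathcal C_n$. Polynomials with consecutive integer roots are a standard device in discrete moment problems [12,13].

To prove Theorem 3, we plant a rare spectrum and cancel its effect on all $n$-body functions, in the spirit of Ref. [13]. The cancellation uses spectra in which only $n$ levels of a CUE sample have moved. The main task is to choose the moves so that any $n$ of them cost little Coulomb energy.

We use four known facts about the CUE. For real $f$, put $\hat f_p=\frac1{2\pi}\int f(\theta)e^{-ip\theta}d\theta$ and

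$$
\mathcal E(f)=\sum_{p\ge1}p|\hat f_p|^2=\frac1{8\pi^2}\iint\frac{(f(a)-f(b))^2}{\|a-b\|^2}\,da\,db. \tag{5}
$$

**(F1)** For Lipschitz $f$, $\langle e^{\sum_jf(\theta_j)}\rangle_P\le e^{L\hat f_0+\mathcal E(f)}$. The left side is a Toeplitz determinant. Its ratio to $e^{L\hat f_0}$ increases with $L$ to the strong Szegő limit $e^{\mathcal E(f)}$ [14].

**(F2)** For bounded $\psi\ge0$, $\langle\prod_j\psi(\theta_j)\rangle_P\le\hat\psi_0^{\,L}$. This is Hadamard's inequality for the Toeplitz determinant.

**(F3)** Given one quasienergy, the others form a determinantal process with a Hermitian projection kernel [15]. Its density is $\rho=L/2\pi-\varphi$, where $\varphi$ is a probability density (a shifted Fejér kernel). A linear statistic $\sum f$ of this process has variance at most $\int f^2\rho$.

**(F4)** For fixed $\zeta>-1$ and any $a$, $\langle\prod_j\|a-\theta_j\|^\zeta\rangle_P\le C_\zeta L^{\zeta^2/4}$ [16].

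*Transfer of rigidity.—* For a list $\mathcal I$ of $s$ proper arcs, define the deficit

$$
D_{\mathcal I}=\sum_{I\in\mathcal I}\Big(\frac{L|I|}{2\pi}-\#\{j:\theta_j\in I\}\Big).
$$

Given $\delta>0$, we enclose the indicator of $I$ between

$$
\tau_I^-=\min\{1,\operatorname{dist}(\cdot,I^c)/\delta\}\quad\text{and}\quad\tau_I^+=\max\{0,1-\operatorname{dist}(\cdot,I)/\delta\}.
$$

Each is within $\delta$ of the indicator in $L^1$. Their Fourier coefficients are at most $C\min\{|I|+\delta,\,1/p,\,1/(p^2\delta)\}$, so

$$
\mathcal E(\tau_I^\pm)\le C\ln(2+|I|/\delta). \tag{6}
$$

Let $V$ be an upper bound for $\mathcal E(\sum_{I\in\mathcal I}\tau_I^\pm)$ for both signs. Chernoff's bound and (F1) give

$$
P(|D_{\mathcal I}|\ge y)\le2e^{-y^2/(16V)}\qquad\text{for }y\ge sL\delta/\pi. \tag{7}
$$

**Lemma 1.** If $Q\in\mathcal C_{2k}$, $sL\delta\le k$, and $V\le k/400$, then

$$Q(|D_{\mathcal I}|\ge k+1)\le e^{-k^2/(128V)}.$$

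*Proof.* Add a constant of modulus at most $1/2$ to $D_{\mathcal I}$ to obtain an integer-valued one-body function $Y$. The even polynomial

$$
q(y)=\prod_{j=0}^{k-1}\frac{y^2-j^2}{k^2-j^2}
$$

vanishes at integers with $|y|<k$. At integers $y\ge k$,

$$1\le q(y)=\frac{2y}{y+k}\binom{y+k}{2k}\le2\cdot4^y.$$

For such $y$, Eq. (7) gives

$$P(|Y|=y)\le2e^{-y^2/(64V)}\le2e^{-k^2/(128V)}e^{-3y}.$$

Since $q(Y)$ is a $2k$-body function and $4e^{-3}<1/5$,

$$
Q(|Y|\ge k)\le\langle q(Y)\rangle_Q=\langle q(Y)\rangle_P\le4e^{-k^2/(128V)}\sum_{y\ge1}5^{-y}=e^{-k^2/(128V)}.\qquad\square
$$

We apply this to a truncation of $\ln w$. Set

$$
J=\lceil2\Lambda\rceil,\qquad g=\min\{J,\ln(4/w)\},\qquad H=L\hat g_0-\sum_jg(\theta_j).
$$

For $\lambda>0$, the set $\{\ln(4/w)>\lambda\}$ consists of $t$ arcs centered at the zeros of $w$. We call them the arcs of height $\lambda$. Their half-length $r_\lambda=\frac2t\arcsin e^{-\lambda/2}$ satisfies

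$$
\frac2te^{-\lambda/2}\le r_\lambda\le\frac\pi te^{-\lambda/2}. \tag{8}
$$

Together they cover at most a fraction $e^{-\lambda/2}$ of the circle.

**Lemma 2.** If $n\ge C(\sqrt L+t\Lambda^2)$ with $C$ large, then $\langle e^{2H}\rangle_Q\le2e^{n+2}$ for all $Q\in\mathcal C_n$.

*Proof.* For $0<u<1$, let $\mathcal I_u$ be the list of the $tJ$ arcs of heights $u,u+1,\dots,u+J-1$. Then $H=\int_0^1D_{\mathcal I_u}\,du$. The total expected count in these arcs is at most $3L$, so $D_{\mathcal I_u}\le3L$.

Take $\delta=1/(5L)$. By (8), every half-length is at least $2\delta$. We first show that every sublist of $s$ arcs admits

$$
V=Cs\Lambda. \tag{9}
$$

Fix a sign and an arc $I$. The bilinear terms $\mathcal E(\tau_I,\tau_{I'})$ are of three kinds.

- If the supports are disjoint, the term is nonpositive by (5).
- At most nine arcs $I'$ share the center of $I$ and differ in height by at most $4$. At most two arcs with another center have a support meeting that of $\tau_I$, namely the longest arcs at the neighboring centers. Each of these terms is at most $C\Lambda$, by (6) and Cauchy–Schwarz.
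- At most $J$ arcs share the center of $I$ and differ in height by at least $5$. If the longer arc of such a pair has half-length $r$, the shorter has half-length at most $r/6$. One function is then supported within $r/4$ of the center, and the other equals $1$ within $r/2$. By (5), the term is at most $C$.

Summing these bounds proves (9).

Now put $k=\lfloor n/2\rfloor$. We claim that for every integer $m\ge1$ and $X=m(k+1)$,

$$
Q(D_{\mathcal I_u}\ge X)\le me^{-4X}. \tag{10}
$$

We may assume $X\le3L$.

If $m\le2tJ$, split $\mathcal I_u$ into at most $m$ sublists of at most $3tJ/m$ arcs each. When $D_{\mathcal I_u}\ge X$, some sublist has deficit at least $k+1$. By (9), each sublist admits $V=Ct\Lambda^2/m$. Because $k$ exceeds a large multiple of $t\Lambda^2$, Lemma 1 applies and $k^2/(128V)\ge4X$. A union bound gives (10).

If $m>2tJ$, cut each arc into the fewest pieces with expected count at most $6L/m$. There are at most $tJ+m/2\le m$ pieces in all. For a single piece use $\delta=k/L$. Then (6) permits $V=CL/X$, which is at most $CL/k$. Because $k^2$ exceeds a large multiple of $L$, Lemma 1 again applies and $k^2/(128V)\ge4X$. This proves (10).

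Summing the tail gives

$$
\langle e^{2D_{\mathcal I_u}}\rangle_Q\le e^{2(k+1)}\Big[1+\sum_{m\ge1}me^{-2m(k+1)}\Big]\le2e^{n+2}.
$$

Jensen's inequality in $u$ completes the proof. $\square$

*Recovering the exact SFF.—* We now prove Theorem 2. Put $\chi=\max\{0,1-e^Jw/4\}$, so that $w=4e^{-g}(1-\chi)$. Then

$$
\prod_jw(\theta_j)=K_0\,e^H\,\Pi,\qquad\Pi=\prod_j(1-\chi(\theta_j)),\qquad K_0=4^Le^{-L\hat g_0}.
$$

Since $\ln w$ has mean zero, Eq. (8) gives

$$\ln K_0\le L\int_J^\infty e^{-\lambda/2}d\lambda\le t,\qquad L\hat\chi_0\le Le^{-J/2}\le t.$$

We also have $\mathcal E(g)\le Ct\Lambda$. To see this, write $g(\theta)=G(t\theta)$, so that $\mathcal E(g)=t\,\mathcal E(G)$. The untruncated logarithm has Fourier coefficients of modulus $1/p$, and truncation changes them by at most $2e^{-J/2}$. Thus $|\hat G_p|\le3/p$ for $p\le e^{J/2}$. For larger $p$ we use $|\hat G_p|\le e^{J/2}/p^2$, which holds because $G'$ has total variation at most $4e^{J/2}$.

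Choose an even integer $d\in[n/3,n/2]$. Let $e_j$ be the elementary symmetric polynomials in $\chi(\theta_1),\dots,\chi(\theta_L)$, and define

$$
E_d=\sum_{j<d}\frac{H^j}{j!},\qquad\Pi_d=\sum_{j<d}(-1)^je_j.
$$

Taylor's theorem and the Bonferroni inequalities give

$$
0\le e^H-E_d\le\frac{H^d}{d!}\max(1,e^H),\qquad|\Pi-\Pi_d|\le e_d.
$$

Since $E_d\Pi_d$ is an $n$-body function,

$$
K_Q=K_0\langle E_d\Pi_d\rangle_P+R_1(Q)+R_2(Q), \tag{11}
$$

where $R_1(Q)=K_0\langle(e^H-E_d)\Pi\rangle_Q$ and $R_2(Q)=K_0\langle E_d(\Pi-\Pi_d)\rangle_Q$.

The functions $E_d^2$, $H^{2d}$, and $e_d^2$ are also $n$-body, so we may average them in the CUE. With $\omega=e^9$, we have $\omega^{-d}\le e^{-3n}$ and

$$
|E_d|\le e^{|H|},\qquad\frac{H^d}{d!}\le\omega^{-d}e^{\omega|H|},\qquad e_d\le\omega^{-d}\prod_j(1+\omega\chi(\theta_j)).
$$

Facts (F1) and (F2) therefore yield

$$
\langle E_d^2\rangle_Q\le e^{Ct\Lambda},\qquad\langle(H^d/d!)^2\rangle_Q\le e^{Ct\Lambda-6n},\qquad\langle e_d^2\rangle_Q\le e^{Ct-6n}.
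$$

By Cauchy–Schwarz and $0\le\Pi\le1$,

$$
0\le R_1(Q)\le e^{Ct\Lambda-3n}\big(1+\langle e^{2H}\rangle_Q\big)^{1/2},\qquad|R_2(Q)|\le e^{Ct\Lambda-3n}. \tag{12}
$$

For the CUE itself, (F1) gives $\langle e^{2H}\rangle_P\le e^{Ct\Lambda}$. Now subtract (11) for $P$ from (11) for $Q$. Part (a) follows from (12) and $R_1(Q)\ge0$. Part (b) follows by inserting Lemma 2 into (12). $\square$

*Planting rare spectra.—* The proof of Theorem 3 rests on three observations.

First, let $\nu$ be a positive measure and $\sigma$ a signed measure on $\mathbb T^L$. Suppose that they give the same integral to every symmetric $n$-body function, and that $|\sigma|\le MP$. Then $P+(\nu-\sigma)/M$ is a probability measure. Its symmetrization $Q$ belongs to $\mathcal C_n$ and satisfies

$$
K_Q\ge\frac1M\int\prod_jw(\theta_j)\,d\nu. \tag{13}
$$

Second, we can produce $\sigma$ by extrapolation. For $\mathbf x,\mathbf y\in\mathbb T^L$ and a set $S$ of indices, let $[\mathbf x,\mathbf y]_S$ have entries $y_j$ for $j\in S$ and $x_j$ otherwise. If $F$ is $n$-body, then $F([\mathbf x,\mathbf y]_S)$ has degree at most $n$ in the indicator vector of $S$. Möbius inversion gives, for every set $A$,

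$$
F([\mathbf x,\mathbf y]_A)=\sum_{S\subseteq A,\ |S|\le n}\gamma_{A,S}\,F([\mathbf x,\mathbf y]_S),\qquad\gamma_{A,S}=\sum_{j=0}^{n-|S|}(-1)^j\binom{|A|-|S|}{j}. \tag{14}
$$

The alternating sum has modulus at most $\binom{L-|S|}{n-|S|}$. Summed over all $S$ with $|S|\le n$, these bounds total

$$B=2^n\binom Ln\le(2eL/n)^n.$$

Third, we can compare the spectra in (14) with the CUE. Write $\ell_i=\|y_i-x_i\|$. Expanding the CUE density gives the identity

$$
\ln\frac{P(\mathbf x)}{P([\mathbf x,\mathbf y]_S)}=\sum_{i\in S}h_i+\sum_{\substack{i,j\in S\\ i\ne j}}\ln\frac{\|x_i-y_j\|\,\|y_i-x_j\|}{\|x_i-x_j\|\,\|y_i-y_j\|}, \tag{15}
$$

where

$$h_i=2\sum_{j\ne i}\ln\frac{\|x_i-x_j\|}{\|y_i-x_j\|}.$$

By Ptolemy's inequality, each pair term in (15) is at most

$$
W_{ij}=\ln\Big(1+\frac{\ell_i\ell_j}{\|x_i-x_j\|\,\|y_i-y_j\|}\Big). \tag{16}
$$

Now let $\mathbf x$ and $\mathbf y$ be random, and let $\Omega$ be an event on which (15) is at most $\Delta$. Suppose that on $\Omega$ the joint density of $\mathbf x$ and $(y_j)_{j\in S}$ is at most $P(\mathbf x)\prod_{j\in S}\kappa(x_j,y_j)$, where $\int\kappa(a,b)\,da\le\Gamma$. Replace $P(\mathbf x)$ by $e^\Delta P([\mathbf x,\mathbf y]_S)$ and integrate out $(x_j)_{j\in S}$. This gives

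$$
\Pr\big(\Omega,\ [\mathbf x,\mathbf y]_S\in\cdot\,\big)\le\Gamma^{|S|}e^{\Delta}\,P(\cdot). \tag{17}
$$

*Moves at many scales.—* Let $\mu,\Gamma\ge1$. Let $\kappa\ge0$ be a kernel on $\mathbb T^2$ that vanishes when $L\|a-b\|>\mu^2$ and satisfies

$$
\int\kappa(a,b)\,db\le1,\qquad\int\kappa(a,b)\,da\le\Gamma,\qquad L\kappa(a,b)\le\frac{\mu}{\|a-b\|^2}. \tag{18}
$$

Draw $\mathbf x$ from the CUE. Independently for each $j$, propose a move to a point $y_j$ with density $\kappa(x_j,\cdot)$. With the remaining probability, make no proposal and set $y_j=x_j$. The next lemma shows that the cost per move is of order $\mu$, however many length scales $\kappa$ uses.

**Lemma 3.** For $0<\eta\le1/2$, one can select a set $A$ of accepted proposals such that each proposal, conditional on its two endpoints, is rejected with probability at most $\eta$. Moreover, with $\mathbf z=[\mathbf x,\mathbf y]_A$, some $Q\in\mathcal C_n$ satisfies

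$$
\ln K_Q\ge\mathbb E\sum_j\ln w(z_j)-n\Big[\frac{C\mu}{\eta}+\ln\frac{2e\Gamma L}{n}\Big]. \tag{19}
$$

*Proof.* Give proposal $i$ the cost

$$
\xi_i=|h_i|+\sum_{j\ne i}(\ell_j/\ell_i)^{1/2}\,W_{ij},
$$

where $j$ runs over the other proposals. The matrix $W$ is symmetric and nonnegative, and $\sqrt{\ell_j/\ell_i}+\sqrt{\ell_i/\ell_j}\ge2$. Hence (15) is at most $\sum_{i\in S}\xi_i$ for every set $S$ of proposals.

We claim that $\mathbb E[\xi_i\mid x_i,y_i]\le C\mu$. The term $h_i$ is a linear statistic with test function $f(a)=2\ln(\|x_i-a\|/\|y_i-a\|)$. This function has mean zero, and Parseval's identity gives

$$\int f^2\le C\sum_{p\ge1}\min(p^{-2},\ell_i^2)\le C\ell_i.$$

By (F3),

$$
\mathbb E[h_i^2\mid x_i,y_i]\le\Big(\int f\varphi\Big)^2+\int f^2\rho\le\frac L{2\pi}\int f^2\le CL\ell_i\le C\mu^2.
$$

For the second term in $\xi_i$, put $v=y_i-x_i$. By (F3) and (18), the other proposals $a\to a+v'$ have intensity at most $\mu\|v'\|^{-2}\,da\,dv'$. We use $\ln(1+u)\le\frac43u^{3/4}$ and the elementary estimate

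$$
\int\|a\|^{-\alpha}\|a-b\|^{-\beta}\,da\le C_{\alpha,\beta}\|b\|^{1-\alpha-\beta}\qquad(\alpha,\beta<1<\alpha+\beta).
$$

Integrating over $a$ with $\alpha=\beta=3/4$ bounds the conditional mean of the second term by

$$
C\mu\,\|v\|^{1/4}\int\|v'\|^{-3/4}\|v-v'\|^{-1/2}\,dv'\le C\mu.
$$

This proves the claim.

Accept the proposals with $\xi_i\le C\mu/\eta$. Markov's inequality gives the stated rejection probability. Let $\nu$ be the law of $\mathbf z$, and define

$$
\sigma=\mathbb E\sum_{S\subseteq A,\ |S|\le n}\gamma_{A,S}\,\delta_{[\mathbf x,\mathbf y]_S}.
$$

By (14), $\sigma$ and $\nu$ agree on $n$-body functions. Applying (17) with $\Omega=\{S\subseteq A\}$ gives $|\sigma|\le B\,\Gamma^ne^{Cn\mu/\eta}P$. Equation (13) and Jensen's inequality now give (19). $\square$

*Proof of Theorem 3(a) for $n\le c_\varepsilon t$.* Let $\mathcal G=\{\theta:\cos t\theta\ge\cos\eta\}$. This set has measure $2\eta$, and $w\ge4-\eta^2$ on it. Propose to move each level $a$ to a uniform point of $\mathcal G\cap(a,a+2\pi/t)$. The conditions on $\kappa$ hold with $\Gamma=\pi/\eta$ and $\mu=2\pi^2L/(\eta t)$.

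The mean square of $\ln w$ is $\pi^2/3$. Using Cauchy–Schwarz on the event of rejection, we get

$$
\mathbb E\ln w(z_j)\ge(1-\eta)\ln(4-\eta^2)-\pi\sqrt{\eta/3}.
$$

The term subtracted in (19) is at most $\eta L$ if $n\le c_\eta t$. Taking $\eta$ small in terms of $\varepsilon$ proves the assertion. $\square$

*Proof of Theorem 3(b).* Put $\mu=\sqrt{L/t}$ and $\eta=1/2$. Write $ta=\pi+\phi$ modulo $2\pi$ and $b=a+v/t$. Choose

$$
\kappa(a,b)=\frac{t}{\mu v^2}\qquad\text{for }\ \frac1\mu\le v\le\phi\le1,
$$

and $\kappa=0$ otherwise. The conditions on $\kappa$ hold with $\Gamma=1$.

Each move pushes a level away from a zero of $w$. Since $w(a)=4\sin^2(\phi/2)$,

$$
\ln w(b)-\ln w(a)=\int_\phi^{\phi+v}\cot(u/2)\,du\ge v\cot\phi\ge\frac{v}{2\phi}.
$$

Before the moves, $\sum_j\ln w(x_j)$ has mean zero. Therefore

$$
\mathbb E\sum_j\ln w(z_j)\ge\frac L2\int_{1/\mu}^1\frac{d\phi}{2\pi}\int_{1/\mu}^{\phi}\frac{dv}{\mu v^2}\,\frac v{2\phi}=\frac{t\mu\ln^2\mu}{16\pi}. \tag{20}
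$$

One logarithm counts distances from the zero, and the other counts lengths of moves.

The term subtracted in (19) increases with $n$, and it is at most $Cn\mu$ for $n\ge t$. Recall that $\Lambda=1+2\ln\mu$. Fix a small constant $c_1$, and then take $L/t$ large enough that $c_1\Lambda^2\ge1$. For all $n\le c_1t\Lambda^2$, the subtracted term is at most half of (20). Since $t\mu=\sqrt{Lt}$, the assertion follows. $\square$

*Early times.—* It remains to prove Theorem 3(a) for $n\le c_\varepsilon\sqrt L$. Levels may now have to travel a finite fraction of the circle. We shorten the moves by applying (14) twice.

Fix $\eta\in(0,1/2]$ and a small $\alpha>0$. Since the classes are nested, it suffices to treat $n=\lfloor\alpha\sqrt L\rfloor$. We may assume that $L$ is large in terms of $\eta$ and $\alpha$, by decreasing $c_\varepsilon$ at the end.

Choose $L$ points of $\mathcal G$ at mutual arc distance at least $\eta/L$. A greedy choice works because $|\mathcal G|=2\eta$. Next, for each $j=0,\dots,L-1$, choose a point of $[(2\pi j+1)/L,(2\pi j+2)/L]$ at distance at least $\eta/(2L)$ from the first set. This is possible because disjoint open arcs of length $\eta/L$ cannot cover that interval.

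Shift all $2L$ points independently and uniformly by at most $\eta/(8L)$. Call the resulting lists $\mathbf b$ (from the first set) and $\mathbf a$ (from the second). All $2L$ points are at least $\eta/(4L)$ apart. Since $t\le L$, we have $w(b_j)\ge4-2\eta^2$.

Independently draw $\mathbf x$ from the CUE, and put $\Phi(\theta)=\prod_j\|\theta-x_j\|$. Let $\Omega$ be the event that:

1. the deficit of $\mathbf x$ in every arc has modulus at most $L^{1/4}$;
2. $\|x_i-x_j\|\ge L^{-3}$ for all $i\ne j$;
3. $\max\Phi\le L^2$;
4. $\Phi\ge L^{-4}$ at every point of $\mathbf a$ and $\mathbf b$.

Each condition holds with probability tending to one. For the first, apply (6) and (7) with $\delta=1/L$ to all arcs with endpoints in $2\pi\mathbb Z/L$, and enclose a general arc between two of these. For the second, use $\rho\le L/2\pi$. For the third, use $\max\Phi^2\le\frac{L+1}{2\pi}\int\Phi^2$ and (F4) with $\zeta=2$. For the fourth, use (F4) with $\zeta=-1/2$ and a union bound. Thus $\Pr(\Omega)\ge1/2$.

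For $|T|\le n$, reorder $[\mathbf a,\mathbf b]_T$ into a list $\mathbf y^T$ such that $y_j^T$ and $x_j$ have the same rank in $[0,2\pi)$. We rank the points of $[\mathbf a,\mathbf b]_T$ by their positions before the random shifts. Given $\mathbf x$, the $y_j^T$ are then independent, with densities at most $4L/\eta$. For a symmetric $n$-body function $F$, two applications of (14) with $A=\{1,\dots,L\}$ give

$$
F(\mathbf b)=\sum_{|T|\le n}\ \sum_{|S|\le n}\gamma_{A,T}\,\gamma_{A,S}\,F([\mathbf x,\mathbf y^T]_S). \tag{21}
$$

We now bound (15) on $\Omega$, for $\mathbf y=\mathbf y^T$ and $|S|\le n$. Bernstein's inequality and condition 3 give $\prod_{j\ne i}\|x_i-x_j\|\le L^3$. Together with condition 4, this gives $h_i\le C\ln L$.

The counting function of $\mathbf y^T$ differs from the uniform one by $O(n)$. Condition 1 and $n\ge L^{1/4}$ therefore imply $\ell_j\le Cn/L$ for every $j$. By (16),

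$$
W_{ij}\le\ln\Big(1+\frac{Cn}{L\|x_i-x_j\|}\Big)+\ln\Big(1+\frac{Cn}{L\|y_i-y_j\|}\Big).
$$

The $k$th nearest neighbor of $y_i$ is at distance at least $c\eta k/L$. That of $x_i$ is at distance at least $ck/L$ when $k\ge2L^{1/4}$, and always at least $L^{-3}$. Hence

$$
\sum_{j\in S\setminus\{i\}}W_{ij}\le CL^{1/4}\ln L+2\sum_{k=1}^n\ln\Big(1+\frac{Cn}{\eta k}\Big)\le C_\eta n.
$$

So (15) is at most $C_\eta n^2$, where $C_\eta$ does not depend on $\alpha$.

Let $\nu$ be the law of $\mathbf b$ restricted to $\Omega$. Define $\sigma$ by multiplying the right side of (21) by the indicator of $\Omega$ and taking the expectation. Equation (17), with $\kappa=4L/\eta$ and $\Gamma=8\pi L/\eta$, gives $|\sigma|\le MP$ with

$$
\ln M\le2\ln B+n\ln\Gamma+C_\eta n^2\le C_\eta\alpha^2L.
$$

By (13), some $Q\in\mathcal C_n$ has

$$K_Q\ge\tfrac12\,(4-2\eta^2)^L\,e^{-C_\eta\alpha^2L}.$$

Choosing first $\eta$ and then $\alpha$ small completes the proof of Theorem 3. $\square$

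*Discussion.—* We have determined, up to constant factors, how many CUE correlation functions enforce the exact ramp (2). The term $\sqrt L$ in (3) balances a Coulomb energy of order $n^2$ against a gain of order $L$ in $\ln K$. The term $t\Lambda^2$ comes from the $t$ logarithmic singularities of $\ln w$. In particular, for $t=o(L)$ the formula of Ref. [5] follows from a vanishing fraction of the correlation functions, while for $t$ of order $L$ it requires a finite fraction.

This limits how the CUE result can be carried over to other models. Reference [5] motivates a conjecture for the Gaussian unitary ensemble partly by the asymptotic agreement of correlation functions. Our examples do not decide that conjecture, but they show that even exact agreement at every fixed order is insufficient by itself. Likewise, the late-time upper bound of Ref. [3], which controls the many-body SFF of unitary random matrix ensembles through the single-particle SFF, cannot extend to all ensembles with the same two-point function.

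Our examples are built from rare spectra, and we do not claim that they arise from local Hamiltonians. They all raise the SFF. Theorem 2(a) shows that order $t\Lambda$ already prevents it from being lowered appreciably, and we have not determined whether that order is optimal. The corresponding thresholds for the orthogonal and symplectic ensembles also remain open.
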